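\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{float,algorithm,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Hs}{\mathscr H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Nearly optimal resolvent complexity of strongly monotone variational inclusion problems with spectral outliers on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many resolvent evaluations are needed to solve $0\in A(x)+B(x)$ in a Hilbert space when $B$ is stiff in only a few directions. Here $A$ is any maximal monotone operator that is $\nu$-strongly monotone. The operator $B$ is monotone and $L$-Lipschitz, and throughout the space fewer than $r$ singular values of its derivative exceed $\ell=\kappa\nu$, where $\kappa\ge1$. The stiff directions are unknown and may vary from point to point. Given these constants and a bound on the initial error, our deterministic method halves that bound with $\widetilde O(\kappa+r\sqrt\kappa)$ resolvents of $A$ and $\widetilde O(r\kappa)$ evaluations of $B$. The counts are dimension-free and depend on $L$ only through logarithms. In infinite dimensions and for $L\ge r^2\ell$, each count is optimal among deterministic methods up to logarithmic factors, however large the finite budget for the other operation. Thus, in the worst case, outliers multiply the number of forward evaluations, while up to $\sqrt\kappa$ of them increase the number of resolvents by at most logarithmic factors. Only operator evaluations are counted.
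\end{abstract}

\section{Introduction}

Let $\Hs$ be a real Hilbert space, let $A\colon\Hs\to2^{\Hs}$ be maximal monotone, and let $B\colon\Hs\to\Hs$ be monotone and $L$-Lipschitz continuous. The \emph{variational inclusion problem} asks for $x\in\Hs$ with
\begin{equation}\label{VIP}
0\in A(x)+B(x).
\end{equation}
Its solution set is denoted by $\Omega$. Variational inequalities, composite convex minimization and split feasibility are special cases. A splitting method accesses \eqref{VIP} through \emph{forward evaluations} $x\mapsto B(x)$ and \emph{resolvent evaluations} $(x,\lambda)\mapsto J^A_\lambda(x)=(I+\lambda A)^{-1}(x)$, $\lambda>0$.

The method of Tseng \cite{Tseng} and the projection--contraction method of Zhang and Wang \cite{ZW} both have the form
\begin{equation}\label{PCM}
y_n=J^A_\lambda(x_n-\lambda B(x_n)),\qquad
x_{n+1}=x_n-\eta_n\big(x_n-y_n-\lambda(B(x_n)-B(y_n))\big),
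\end{equation}
with different rules for $\eta_n$. If $A$ is $\nu$-strongly monotone and $\nu\le L$, they halve the error in $O(L/\nu)$ evaluations of each kind.

Recently, Uddin, Alshahrani and Ansari \cite{UAA} added two inertial steps and an adaptive stepsize to \eqref{PCM}. For different variants they proved weak convergence, $R$-linear convergence when $A$ is strongly monotone, and strong convergence to the minimum-norm solution. Two features of their paper motivate the present one. First, the guaranteed rate is governed by $L$, although in two of their three test problems $L$ reflects a single direction. One uses $W^\top W$ for an $N\times N$ matrix with independent positive entries, which has one eigenvalue of order $N^2$ and all others $O(N)$. The other uses the rank-one operator $I-P_{\mathcal Q}$ for a half-space $\mathcal Q$. Second, their conclusion singles out the resolvent as the operation that may be difficult to compute. We therefore ask: \emph{if $B$ is stiff in only a few directions at each point, how many resolvents does \eqref{VIP} require?}

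For linear systems, large outliers add only their number to the iteration count of conjugate gradients \cite{AL}; see \cite{DEM} for a recent discussion. Liu et al.\ \cite{Liu} obtained spectrum-dependent bounds for unconstrained minimization of quadratics and of functions with Lipschitz Hessian. Kelner et al.\ \cite{Kelner} treated convex functions that split over fixed orthogonal subspaces. Gladin \cite{Gladin} gave a cutting-plane method for convex optimization whose cost depends on the number of gradient directions it discovers. Soleymani et al.\ \cite{SFJ} used cutting planes for inclusions, with the resolvent of the whole operator and a cost that grows with the dimension. These results do not cover \eqref{VIP} with a set-valued $A$ and a nonlinear $B$ whose stiff directions move. We know of no published dimension-free bound that exploits outliers in this setting.

Suppose that $A$ is $\nu$-strongly monotone and that, on all of $\Hs$, fewer than $r$ singular values of the derivative of $B$ exceed $\ell=\kappa\nu\ge\nu$. The symbol $\widetilde O$ hides powers of $\log(3rL/\nu)$. Our contributions are as follows.
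\begin{enumerate}
\item We give a deterministic method that, knowing $r,\nu,\ell,L$, halves a given error bound with $\widetilde O(\kappa+r\sqrt\kappa)$ resolvent evaluations and $\widetilde O(r\kappa)$ forward evaluations (Theorem~\ref{thm:main}). No further structure of $A$ and no continuity of the derivative of $B$ are needed.

\item If $\Hs$ is infinite-dimensional and $L\ge r^2\ell$, no deterministic method improves either count by more than logarithmic factors, whatever finite number of evaluations of the other kind it makes (Theorem~\ref{thm:lower}). Hence any method that calls both operators at comparable frequencies, as \eqref{PCM} and its inertial variants do, needs in the worst case about $\min\{r,\sqrt\kappa\}$ times more resolvents than necessary, up to logarithms.

\item Without strong monotonicity, but given a bound on the norm of a solution, we obtain a residual estimate and strong convergence to $P_\Omega(0)$ (Theorem~\ref{thm:minnorm}).
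\end{enumerate}

The proofs use several known ideas. Our cuts aggregate the separators of projective splitting \cite{ES}. They are applied at barycenters, as in the center of gravity method \cite[Section 2.1]{Bubeck}. The inner loop is a sliding scheme in the spirit of \cite{LLZ,LO,TJNO}. We also use $\ell_1$ Lewis weights and their monotonicity \cite{CP}, adaptive sampling \cite{DV}, and the transportation formula \cite{BSS}. The lower bounds use resisting oracles \cite{NY} and two-party chains \cite{AS,ZHZ}. The main new ingredients are a flatness property of monotone graphs (Lemma~\ref{lem:flat}), a way to cancel the mismatch between the two operators (Lemma~\ref{lem:close}), and the nonlinear chain of Section~\ref{S:chain}.

Section~\ref{S:2} contains definitions and lemmas. Section~\ref{S:3} presents the algorithms and their convergence. Section~\ref{S:4} gives the examples that prove the lower bounds, and Section~\ref{S:5} concludes.

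\section{Preliminaries}\label{S:2}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $P_W$ for the projection onto a closed convex set $W$ and $N_W$ for its normal cone. For a bounded linear map $T$, let $s_j(T)=\inf\{\|T-T'\|:\operatorname{rank}T'<j\}$ be its $j$-th singular value.

\begin{definition}
For a Lipschitz map $B\colon\Hs\to\Hs$, we write $s_r(B)\le\ell$ if the following holds. For every $x\in\Hs$ and every finite-dimensional subspace $E$, the derivative of $E\ni z\mapsto P_EB(x+z)$ has $r$-th singular value at most $\ell$ almost everywhere.
\end{definition}

This holds if $B$ is G\^ateaux differentiable and $s_r(B'(x))\le\ell$ for all $x$. It also holds if $B$ differs from an $\ell$-Lipschitz map by a map with values in a subspace of dimension less than $r$. The condition $s_1(B)\le L$ means that $B$ is $L$-Lipschitz.

\begin{definition}
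A \emph{cut} $\mathcal C$ consists of finitely many triples $(\beta_i,x_i,g_i)$ with $g_i=B(x_i)$ and $(\alpha_j,y_j,a_j)$ with $a_j\in A(y_j)$. The weights are positive and satisfy $\sum\beta_i=\sum\alpha_j=:\tau>0$. We put
\[
d=\sum_i\beta_ig_i+\sum_j\alpha_ja_j,\qquad \Delta=\sum_i\beta_ix_i-\sum_j\alpha_jy_j,
\]
\[
\varphi(x,u)=\sum_i\beta_i\ip{g_i-u}{x_i-x}+\sum_j\alpha_j\ip{a_j+u}{y_j-x},
\]
and $\bar y=\tau^{-1}\sum\alpha_jy_j$, $\bar g=\tau^{-1}\sum\beta_ig_i$. Cuts are added by joining their lists and scaled by multiplying all weights.
\end{definition}

\begin{lemma}\label{lem:cut}
Let $A$ be $\nu$-strongly monotone, let $B$ be monotone, let $x^*\in\Omega$ and $u^*=B(x^*)$. Every cut satisfies
\begin{enumerate}
\item $\varphi(x,u)=\varphi(m,v)-\ip d{x-m}-\ip\Delta{u-v}$ for all $x,u,m,v\in\Hs$;
\item $\varphi(x^*,u^*)\ge\nu\tau\|\bar y-x^*\|^2$;
\item $\sum_{i,j}\beta_i\beta_j\ip{g_i-g_j}{x_i-x_j}\le2\tau\,\varphi(\bar y,\bar g)$.
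\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the terms $\pm\tau\ip ux$ cancel. Part (ii) follows from $-u^*\in A(x^*)$, monotonicity and Jensen's inequality. For (iii), note that $2\tau\varphi(\bar y,\bar g)$ equals the left side plus $\sum_{i,j}\alpha_i\alpha_j\ip{a_i-a_j}{y_i-y_j}\ge0$.
\end{proof}

\begin{lemma}\label{lem:lc}
There is an absolute $\eta>0$ such that the concave function $\psi(t)=\eta(t-|t|/2)$ has the following property. If $\chi$ is a log-concave real random variable with $\E\chi=0$ and $\varsigma=\E|\chi|\le1$, then
\[
\E e^{\psi(\chi)}\le e^{-\eta\varsigma/4},\qquad \E e^{2\psi(\chi)}\le2\big(\E e^{\psi(\chi)}\big)^2 .
\]
\end{lemma}

\begin{proof}
Assume $\varsigma>0$. Borell's lemma \cite{Borell} gives $\E\exp(|\chi|/(C\varsigma))\le2$. From $e^t\le1+t+t^2e^{|t|}$ we get $\E e^{\psi(\chi)}\le1-\eta\varsigma/2+C\eta^2\varsigma^2$ for small $\eta$. Jensen's inequality gives $\E e^{\psi(\chi)}\ge e^{-\eta/2}$ and $\E e^{2\psi(\chi)}\le2^{C\eta}$. Both claims follow for small $\eta$.
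\end{proof}

We also use the Brascamp--Lieb inequality \cite{BL} in this form: a probability measure with a log-concave density with respect to a finite-dimensional Gaussian has covariance at most that of the Gaussian.

\section{Algorithms and Their Convergence}\label{S:3}

\begin{assumption}\label{ass}
Let $r\ge1$ be an integer, $0<\nu\le\ell\le L$ and $\kappa=\ell/\nu$.
\begin{itemize}
\item[\rm(A1)] $A$ is maximal monotone and $\nu$-strongly monotone.
\item[\rm(A2)] $B\colon\Hs\to\Hs$ is monotone and $L$-Lipschitz continuous.
\item[\rm(A3)] $s_r(B)\le\ell$.
\end{itemize}
\end{assumption}

Then \eqref{VIP} has a unique solution $x^*$ \cite{BC}, and we put $u^*=B(x^*)$. Suppose that $\|x_0-x^*\|\le D$. Replacing $A$ and $B$ by
\[
\frac{A(x_0+D\,\cdot)+B(x_0)}{\nu D}\qquad\text{and}\qquad\frac{B(x_0+D\,\cdot)-B(x_0)}{\nu D},
\]
we may assume that
\begin{equation}\label{norm}
\nu=1,\qquad \ell=\kappa,\qquad B(0)=0,\qquad\|x^*\|\le1 .
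\end{equation}
Algorithm~\ref{alg:main} finds a point within $1/2$ of $x^*$. Its two subroutines are described in the next two subsections. The absolute constants $C_1,C_2,C_3$ are fixed in Section~\ref{S:lin}.

\begin{algorithm}[H]
\caption{Deflated Sliding Method, under the normalization \eqref{norm}}\label{alg:main}
\begin{description}
\item[Step 0.] Let $N\ge3$ be the least integer with $N\ge C_2r\log^3(NL)$. Put
\[
R=NL,\quad\Lambda=\log R,\quad\sigma=\frac{C_1}{\sqrt N},\quad\rho=4\sigma,\quad
K=\Big\lceil C_3\Lambda^2\Big(\sqrt\kappa+\frac\kappa r\Big)\Big\rceil,\quad\delta=\frac{18\rho}K .
\]
Set $M_1=I$, $U_1=\{0\}$ and $n=1$. Write $Q_n=I-P_{U_n}$.

\item[Step 1.] Let $(m_n,v_n)$ be the barycenter of the probability measure $\mu_n$ on $\spn\{d_j:j<n\}\times U_n$ with density proportional to
\begin{equation}\label{dens}
\exp\Big(-\frac{\|x\|^2}{2\sigma^2}-\frac{\|u\|^2}{2R^2}+\sum_{j<n}\psi(\chi_j(x,u))\Big).
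\end{equation}

\item[Step 2.] Apply Lemma~\ref{lem:close} to $(m_n,v_n,U_n)$ to get a cut $\mathcal C_n$, with data $\tau_n,d_n,\Delta_n,\varphi_n$. Define
\[
\chi_n(x,u)=-\ip{d_n}{x-m_n}-\ip{P_{U_n}\Delta_n}{u-v_n},\quad
\varsigma_n=\E_{\mu_n}|\chi_n|,\quad
\gamma_n=6\delta\sum_{i\in\mathcal C_n}\beta_i\|Q_ng_i\|.
\]
Scale $\mathcal C_n$, and with it all these quantities, so that
\begin{equation}\label{scale}
\varsigma_n+\rho\|Q_nd_n\|+\tau_n/16+\gamma_n=1 .
\end{equation}

\item[Step 3.] Update $(M_n,U_n)$ to $(M_{n+1},U_{n+1})$ as in Section~\ref{S:defl}, using the batch $\mathcal B_n$ of the nonzero vectors $6\delta\beta_ig_i$, $i\in\mathcal C_n$.

\item[Step 4.] If $n=N$, return the mean $\bar y$ of $\mathcal C_1+\dots+\mathcal C_N$. Otherwise increase $n$ by one and go to \textbf{Step 1}.
\end{description}
\end{algorithm}

\begin{remark}
On a larger product of finite-dimensional subspaces, \eqref{dens} defines the product of $\mu_n$ with a centered Gaussian. We use such extensions without comment, for instance to define $\varsigma_n$. They do not change the barycenter, so $\E_{\mu_n}\chi_n=0$.
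\end{remark}

\begin{remark}
A step of \eqref{PCM} uses a cut with one point from each graph and $\Delta=0$, and moves in the direction $-d$. Here a cut aggregates $\widetilde O(K)$ resolvents and $\widetilde O(K^2)$ forward values. Stiff directions are collected in $U_n$. They stay frozen while a cut is built, and only the barycenter moves in them.
\end{remark}

\subsection{The Inner Loop}

Fix $m\in\Hs$, a finite-dimensional subspace $U$ and $v\in U$. Let $Q=I-P_U$, $0<\rho\le1$, $R\ge3$, let $K\ge108$ be an integer, and let $\delta=18\rho/K\le\rho/6$. For a cut, write $\Gamma=\sum\beta_i\|Qg_i\|$. Let
\[
W=\{(\xi,\omega)\in U^\perp\times U^\perp:\ \|\xi\|\le\rho,\ \|\omega\|\le\rho\}.
\]
Given $G>0$, put $\lambda=\rho/G$. For $w=(\xi,\omega)\in W$, one resolvent evaluation gives $y=y(w)$ and $a=a(w)\in A(y)$ with
\begin{equation}\label{res}
y-m+\lambda(a+v)=\xi+\omega .
\end{equation}
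Define
\[
H(w)=\big(Qa,\ \lambda^{-1}(Q(y-m)-\xi)\big)=\big(Qa,\ \omega/\lambda-Qa\big).
\]
By monotonicity of $A$, the vector $\lambda a$ is a nonexpansive function of $\xi+\omega$. Hence $H$ is $(3/\lambda)$-Lipschitz and $\|a(w)-a(w')\|\le4G$ on $W$. By \eqref{res}, $P_U(y-m)=-\lambda P_U(a+v)$, so
\begin{equation}\label{Hw}
\ip{H(w)}w=\ip{Qa}{Q(y-m)}+\lambda^{-1}\|Q(y-m)-\xi\|^2\ge\ip{a+v}{y-m}.
\end{equation}

\begin{algorithm}[H]
\caption{Sliding run with scale $G>0$ and shift $\zeta\in U^\perp$}\label{alg:slide}
\begin{description}
\item[Step 0.] Set $w_1=z_1=0\in W$ and $i=j=1$. The index $j$ counts \emph{periods}.

\item[Step 1.] With $w_i=(\xi_i,\omega_i)$, compute $x_i=m+\xi_i+\zeta$, $g_i=B(x_i)$ and
\[
f_i=(Qg_i,0)+H(z_j)+\tfrac3\lambda(w_i-z_j).
\]
Take the largest $\beta_i$ such that $\beta_i\|f_i\|\le G/K^2$ and the weights of period $j$ sum to at most $1/K$. Put $w_{i+1}=P_W(w_i-\frac{\lambda K}3\beta_if_i)$ and increase $i$. Repeat until the weights of the period sum to $1/K$, or the \emph{load} $\sum\beta_i\|f_i\|$ of the whole run is at least $17G$.

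\item[Step 2.] With sums over period $j$, put $\alpha_j=\sum\beta_i$, $\hat w_j=\alpha_j^{-1}\sum\beta_iw_i$, $y_j=y(\hat w_j)$, $a_j=a(\hat w_j)$ and
\[
z_{j+1}=P_W\big(\hat w_j-\tfrac\lambda3(H(\hat w_j)-H(z_j))\big).
\]
If $j=K$ or the load is at least $17G$, return the cut formed by all $(\beta_i,x_i,g_i)$ and $(\alpha_j,y_j,a_j)$. Otherwise increase $j$ and go to \textbf{Step 1}.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:slide}
A run uses at most $2K$ resolvent and $18K^2$ forward evaluations. Its cut has $\tau\le1$ and
\begin{equation}\label{slide}
\varphi(m,v)+\rho\|Qd\|+G\|Q\Delta-\tau\zeta\|\le\tfrac12\delta G+\|\zeta\|\Gamma .
\end{equation}
If $\tau<1$, then $G\le3\Gamma+2\|Qd\|$.
\end{lemma}

\begin{proof}
Each forward evaluation fills a period or adds $G/K^2$ to the load. This gives the counts, and the final load is at most $18G$. Let $w\in W$, so that $\|w\|^2\le2\rho^2$. Expanding $\|w_{i+1}-w\|^2$ and summing gives
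\[
\sum_i\beta_i\ip{f_i}{w_i-w}\le\frac{3\rho^2}{\lambda K}+\frac{\lambda K}6\cdot\frac{18G^2}{K^2}=\frac{6\rho G}K .
\]
Put $e_j=H(\hat w_j)-H(z_j)-\frac3\lambda(\hat w_j-z_j)$, so that $z_{j+1}=P_W(z_j-\frac\lambda3e_j)$. The Lipschitz bound on $H$ gives $\ip{e_j}{\hat w_j-z_j}\le-\frac\lambda6\|e_j\|^2$. Therefore
\[
\ip{e_j}{\hat w_j-w}\le\tfrac3{2\lambda}\big(\|z_j-w\|^2-\|z_{j+1}-w\|^2\big).
\]
The $\alpha_j$ are nonincreasing and at most $1/K$, so $\sum_j\alpha_j\ip{e_j}{\hat w_j-w}\le3\rho G/K$. Add the two bounds, and apply Jensen's inequality in each period to the convex function $w'\mapsto\ip{w'-z_j}{w'-w}$. This yields
\[
\sum_i\beta_i\ip{(Qg_i,0)}{w_i-w}+\sum_j\alpha_j\ip{H(\hat w_j)}{\hat w_j-w}\le\frac{9\rho G}K=\tfrac12\delta G .
\]
The coefficient of $-w$ on the left is $\big(Qd,\,-\lambda^{-1}(Q\Delta-\tau\zeta)\big)$. Maximize over $w\in W$, and use \eqref{Hw} together with $\ip{g_i-v}{x_i-m}=\ip{Qg_i}{\xi_i+\zeta}$. This proves \eqref{slide}.

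Let $\bar a=\tau^{-1}\sum\alpha_ja_j$. Then $\|H(z_j)\|\le\sqrt2(\|Q\bar a\|+4G)+G$ and $\frac3\lambda\|w_i-z_j\|\le6\sqrt2G$. Thus $\|f_i\|\le\|Qg_i\|+2\|Q\bar a\|+16G$. Since $\tau\|Q\bar a\|\le\|Qd\|+\Gamma$, the load is at most $3\Gamma+2\|Qd\|+16G$. If $\tau<1$, it is at least $17G$.
\end{proof}

The vector $u^*$ can have norm $L$ and an unknown direction, so even a small mismatch $Q\Delta$ can ruin a cut. The next lemma raises the coefficient of $\|Q\Delta\|$ to $R$ at logarithmic cost.

\begin{lemma}\label{lem:close}
With $O(\log R)$ runs, each having $\frac12\le G\le2R$ and $\|\zeta\|\le\delta$, one can compute a cut such that $\|x_i-m\|\le2\rho$ for all $i$ and
\begin{equation}\label{closed}
\varphi(m,v)+\tfrac\rho2\|Qd\|+R\|Q\Delta\|\le\tfrac1{16}\tau+6\delta\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
The functional $\mathcal E=\varphi(m,v)+\frac\rho2\|Qd\|-\frac1{16}\tau-6\delta\Gamma$ is subadditive and positively homogeneous on cuts. Call a cut \emph{$G$-closed} if $\mathcal E+G\|Q\Delta\|\le0$.

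A run with $\|\zeta\|\le\delta$ that ends with $\tau<1$ returns a $G$-closed cut. Indeed, Lemma~\ref{lem:slide} gives
\[
\varphi(m,v)+\rho\|Qd\|+G\|Q\Delta\|\le\tfrac32\delta G+\delta\Gamma\le6\delta\Gamma+3\delta\|Qd\|,
\]
and $3\delta\le\rho/2$. The run with $G=\frac12$ and $\zeta=0$ returns a $\frac12$-closed cut also when $\tau=1$, because $\delta/4\le1/16$.

Given a $(G/2)$-closed cut $\mathcal C$, we construct a $G$-closed cut. If $Q\Delta=0$, keep $\mathcal C$. Otherwise scale $\mathcal C$ so that $\|Q\Delta\|=\delta$. Then $\mathcal E(\mathcal C)\le-\delta G/2$. Let $\mathcal C'$ be the result of the run with scale $G$ and shift $\zeta=-Q\Delta$. If $\tau'<1$, take $\mathcal C'$. If $\tau'=1$, then \eqref{slide} gives $\mathcal E(\mathcal C')+G\|Q(\Delta+\Delta')\|\le\delta G/2$, so $\mathcal C+\mathcal C'$ is $G$-closed. Double $G$ in this way until $G\ge R$.
\end{proof}

\subsection{The Deflation Subspace}\label{S:defl}

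Let $\mathcal B_1,\mathcal B_2,\dots$ be finite lists of nonzero vectors, and let $\mathcal B_{\le n}$ be the concatenation of the first $n$. Put $\Sigma_n=\sum_{b\in\mathcal B_{\le n}}\|b\|$. For self-adjoint $M\succeq I$, define
\[
T_n(M)=I+\sum_{b\in\mathcal B_{\le n}}\frac{b\otimes b}{\|M^{-1/2}b\|}.
\]
This map preserves the order $\preceq$ and sends $\{M: I\preceq M\preceq(1+\Sigma_n)^2I\}$ into itself. If $M_n=T_{n-1}(M_n)$, as is true for $M_1=I$, then $T_n(M_n)\succeq M_n$. So the iterates of $T_n$ from $M_n$ increase to a fixed point, which we call $M_{n+1}$. All these operators equal $I$ off the span of $\mathcal B_{\le n}$.

To obtain $U_{n+1}$, start from $U=U_n$. While some $z$ satisfies $\|M_{n+1}^{-1/2}z\|\le1$ and $\dist(z,U)>2$, add one such $z$ to $U$.

\begin{lemma}\label{lem:lewis}
Let $\Theta_n=\log\det M_{n+1}$. The procedure terminates, and
\[
\dim U_{n+1}\le\Theta_n,\qquad\sum_{j\le n}\min\Big\{1,\sum_{b\in\mathcal B_j}\dist(b,U_j)\Big\}\le3\Theta_n .
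\]
Moreover, for every finite-dimensional subspace $Y$,
\[
\Theta_n\le\big(1+2\log(1+\Sigma_n)\big)\Big(\dim Y+\sum_{b\in\mathcal B_{\le n}}\dist(b,Y)\Big).
\]
\end{lemma}

\begin{proof}
Write $M=M_{n+1}$. If $k$ vectors have been added so far, they span a parallelotope of volume at least $2^k$. They all satisfy $\|M^{-1/2}z\|\le1$, so this volume is at most $\sqrt{\det M}$. Hence $k\le\Theta_n$.

By construction, $\dist(b,U_j)\le2\|M_j^{-1/2}b\|$ for all $b$. Let $t_j=\Theta_j-\Theta_{j-1}\ge0$. Since $M_{j+1}\succeq M_j$, we have $M_{j+1}-M_j\succeq\sum_{b\in\mathcal B_j}b\otimes b/\|M_{j+1}^{-1/2}b\|$. Consequently,
\[
\sum_{b\in\mathcal B_j}\|M_{j+1}^{-1/2}b\|\le\tr\big(I-M_{j+1}^{-1}M_j\big)\le t_j .
\]
If $t_j\le\log2$, then $M_{j+1}\preceq2M_j$, and so $\sum_{b\in\mathcal B_j}\dist(b,U_j)\le2\sqrt2\,t_j$. Otherwise $1\le3t_j$. Summing proves the second claim.

Put $\tilde b=M^{-1/2}b$, so that $I-M^{-1}=\sum\tilde b\otimes\tilde b/\|\tilde b\|$. Splitting the trace between $M^{-1/2}Y$ and its orthogonal complement gives
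\[
\tr(I-M^{-1})\le\dim Y+\sum\dist(\tilde b,M^{-1/2}Y)\le\dim Y+\sum\dist(b,Y).
\]
Finally, the eigenvalues $t$ of $M$ lie in $[1,(1+\Sigma_n)^2]$ and satisfy $\log t\le(1+\log t)(1-1/t)$.
\end{proof}

\subsection{Flatness of the Forward Values}

The next lemma is the only place where (A3) is used. It shows that the forward values lie near one low-dimensional subspace whenever the monotonicity inequalities between them are nearly tight on average.

\begin{lemma}\label{lem:flat}
Assume {\rm(A2)} and {\rm(A3)} with $1\le\ell\le L$. Consider finitely many points with $\|x_i\|\le R_0$, where $R_0\ge1$, and put $g_i=B(x_i)$. Suppose that the weights $\beta_i>0$ satisfy
\[
\sum_i\beta_i\le S,\qquad\sum_{i,j}\beta_i\beta_j\ip{g_i-g_j}{x_i-x_j}\le S^2 ,
\]
and that all $x_i$ lie within distance $h$ of a subspace $X$ with $\dim X\le r$. Let $k=\lceil3r\log(1+R_0^2L)\rceil$. Then there is a subspace $Y$ with $\dim Y\le2k$ and
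\[
\sum_i\beta_i\dist(g_i,Y)\le CS\big(\sqrt{k\ell}+\ell h\big).
\]
\end{lemma}

\begin{proof}
Let $E$ be spanned by $X$ and all $x_i,g_i$, and replace $B$ by $P_EB|_E$. Put
\[
t=\frac1{2\ell},\quad J=(I+tB)^{-1},\quad z_i=x_i+tg_i,\quad T=\sum_i\beta_i,\quad\pi_i=\frac{\beta_i}T,\quad\varrho=\frac{2S}{T\sqrt\ell}.
\]
For nonnegative weights $p$, let $\mathfrak m(p)=\sum_{i,j}p_ip_j\ip{g_i-g_j}{x_i-x_j}$. All terms are nonnegative, and $\mathfrak m(\pi)\le S^2/T^2$. If $p$ is a probability vector, with means $x_p,g_p,z_p$, then for every $y$
\[
0\le\sum_ip_i\ip{B(y)-g_i}{y-x_i}=\ip{B(y)-g_p}{y-x_p}+\tfrac12\mathfrak m(p).
\]
For $y=J(z_p)$ we have $B(y)-g_p=-(y-x_p)/t$. Thus
\begin{equation}\label{transport}
\|J(z_p)-x_p\|^2\le\tfrac t2\,\mathfrak m(p).
\end{equation}
Let $Z$ be the minimum of $\sum_i\pi_i\dist(z_i-z_\pi,Y_0)$ over subspaces $Y_0\subset E$ of dimension less than $k$. We shall prove
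\begin{equation}\label{Z}
Z\le C(\sqrt k\,\varrho+h).
\end{equation}
Since $g_i=(z_i-x_i)/t$, the lemma then holds with $Y=Y_0+X+\R z_\pi$ for a minimizer $Y_0$. We may assume $Z>0$.

\medskip\noindent\textbf{Claim 1.} There are indices $i_1,\dots,i_k$ and weights $\omega_j>0$ with $\sum\omega_j\le1$ such that the parallelotope $\mathcal P=\sum_j[0,\omega_j](z_{i_j}-z_\pi)$ has $k$-volume $(Z/3k)^k$, and $\mathfrak m(\pi+\omega)\le4S^2/T^2$. Here $\omega$ puts mass $\omega_j$ on $i_j$.

Choose the indices successively at random. Let $D_j(i)$ be the distance from $z_i-z_\pi$ to the span of the $j-1$ vectors already chosen. Draw $i_j$ with probability proportional to $\pi_iD_j(i)$, and set $\omega_j=Z/(3kD_j(i_j))$. The volume is then as stated. Since $\sum_i\pi_iD_j(i)\ge Z$, every nonnegative function $f$ determined by the earlier choices satisfies
\[
\E[\omega_jf(i_j)\mid i_1,\dots,i_{j-1}]\le\frac1{3k}\sum_i\pi_if(i).
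\]
Hence $\E\sum\omega_j\le1/3$. Apply the same bound to the terms of $\mathfrak m(\pi+\omega)$, later index first, and note that the diagonal terms vanish. This gives $\E\,\mathfrak m(\pi+\omega)\le\frac{16}9\mathfrak m(\pi)$. By Markov's inequality, the probability that one of the two requirements fails is at most $\frac13+\frac49<1$.

\medskip\noindent\textbf{Claim 2.} Let $F=\spn\mathcal P$. There is $e\in E$ with $\|e\|\le\varrho/2$ such that $\Psi(z)=P_FJ(z_\pi+e+z)$, $z\in F$, satisfies $\operatorname{vol}\Psi(\mathcal P)\ge(Z/6k)^k(1+L)^{-2r}$.

The map $J$ is bi-Lipschitz. So almost everywhere $I-J'=tB'(I+tB')^{-1}$ and $s_r(I-J')\le t\ell=\frac12$. By Fubini's theorem we can choose $e$ so that this holds almost everywhere on $z_\pi+e+F$. Then all but at most $r-1$ singular values of $\Psi'$ are at least $\frac12$. Also,
\[
\ip{J(z)-J(z')}{z-z'}\ge\|J(z)-J(z')\|^2\ge(1+L)^{-2}\|z-z'\|^2 .
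\]
Thus $\Psi$ is injective and every singular value of $\Psi'$ is at least $(1+L)^{-2}$. The change of variables formula proves the claim.

\medskip
It remains to bound $\operatorname{vol}\Psi(\mathcal P)$ from above. Every point of $z_\pi+\mathcal P$ equals $z_p$ for a probability vector $p\le\pi+\omega$, obtained by putting masses $\theta_j\in[0,\omega_j]$ on the $i_j$ and distributing the rest according to $\pi$. By \eqref{transport} and nonexpansiveness of $J$, its image under $J(\cdot+e)$ lies within $\varrho$ of $x_\pi+\sum\theta_j(x_{i_j}-x_\pi)$.

Put $x_j''=(I-P_X)(x_{i_j}-x_\pi)$, so that $\|x_j''\|\le2h$. By the Cauchy--Schwarz inequality, every $y\in\Psi(\mathcal P)-P_Fx_\pi$ satisfies
\[
\ip yf^2\le3\Big(\varrho^2\|f\|^2+\sum_j\omega_j\ip{x_j''}f^2+4R_0^2\|P_Xf\|^2\Big)\qquad\text{for all }f\in F .
\]
The first two terms in parentheses form a quadratic form on $F$ that is at least $\varrho^2I$ and has trace at most $k\varrho^2+4h^2$. The third has rank at most $r$, and $4R_0^2/\varrho^2\le R_0^2L$. The unit ball of $F$ has volume at most $(C/\sqrt k)^k$. The arithmetic--geometric mean inequality therefore gives
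\[
\operatorname{vol}\Psi(\mathcal P)\le\Big(\frac Ck\sqrt{k\varrho^2+4h^2}\Big)^k(1+R_0^2L)^{r/2}.
\]
Since $(1+L)^{2r}(1+R_0^2L)^{r/2}\le\exp(k)$, comparison with Claim 2 proves \eqref{Z}.
\end{proof}

\subsection{Linear Convergence}\label{S:lin}

We return to Algorithm~\ref{alg:main}. We shall have $C_1\ge1$, $C_2\ge16C_1^2$ and $C_3\ge108$. Then $N^{-1/2}\le\sigma\le\frac14$, and Lemma~\ref{lem:close} applies. Let
\[
\mathcal K=\{(x,u)\in\Hs\times\Hs:\ \|x\|\le2,\ \|u\|\le R\}.
\]

\begin{lemma}\label{lem:regret}
We have $\|m_{n+1}-m_n\|\le\sigma$, and all forward evaluations satisfy $\|x_i\|\le N$ and $\|g_i\|\le R$. For each $n\le N$ there are $\theta_1,\dots,\theta_n\in[\frac12,\frac32]$ such that, for all $(x,u)\in\mathcal K$,
\begin{equation}\label{regret}
\sum_{j\le n}\theta_j\varphi_j(x,u)\le-\frac n8+2\sum_{j\le n}\Big(\frac{\tau_j}{16}+\gamma_j\Big)+C_0\big(\sigma^{-2}+\Lambda\dim U_n\big).
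\end{equation}
The absolute constant $C_0$ does not depend on $C_1,C_2,C_3$.
\end{lemma}

\begin{proof}
Each $\mu_n$ is log-concave, so Lemma~\ref{lem:lc} applies to $\chi_n$. It shows that $d\mu_{n+1}/d\mu_n$ has variance at most $1$ under $\mu_n$. The Cauchy--Schwarz and Brascamp--Lieb inequalities give $\|m_{n+1}-m_n\|\le\sigma$ and $\|v_{n+1}-v_n\|\le R$. Hence $\|x_i\|\le(N+7)\sigma\le N$, $\|g_i\|\le R$ and $\|v_n\|\le NR$.

In \eqref{res} we have $\rho/(2R)\le\lambda\le2\rho$. By monotonicity, both $\|y-x^*\|$ and $\lambda\|a+u^*\|$ are at most $\|m+\xi+\omega-\lambda v-x^*+\lambda u^*\|$. Also $\tau_j\le16$ by \eqref{scale}. Thus $\|d_j\|+\|\Delta_j\|\le R^C$, and there is $\epsilon$ with $R^{-C}\le\epsilon\le\sigma$ such that $\epsilon\sum_j(\|d_j\|+\|\Delta_j\|)\le1$.

Fix $(x,u)\in\mathcal K$. Work on $E\times U_n$, where $E$ is spanned by $U_n$, $x$ and $d_1,\dots,d_n$. By Lemma~\ref{lem:lc},
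\[
\log\E_{\mu_1}\exp\sum_{j\le n}\psi(\chi_j)=\sum_{j\le n}\log\E_{\mu_j}e^{\psi(\chi_j)}\le-\frac\eta4\sum_{j\le n}\varsigma_j .
\]
Let $\pi$ be the Gaussian with mean $(x,P_{U_n}u)$, variance $\epsilon^2$ in the directions of $U_n\times U_n$, and variance $\sigma^2$ in the remaining directions. Its relative entropy satisfies
\[
\mathrm{KL}(\pi\,\|\,\mu_1)\le2\sigma^{-2}+\tfrac12+\dim U_n\,\log(\sigma R/\epsilon^2).
\]
Since $U_j\subset U_n$, we also have
\[
\E_\pi\psi(\chi_j)\ge\psi(\chi_j(x,u))-\tfrac\eta2\big(\sigma\|Q_jd_j\|+\epsilon\|d_j\|+\epsilon\|\Delta_j\|\big).
\]
Jensen's inequality in the form $\E_\pi f\le\mathrm{KL}(\pi\,\|\,\mu_1)+\log\E_{\mu_1}e^f$ now yields
\[
\sum_{j\le n}\big(\chi_j-\tfrac12|\chi_j|\big)(x,u)\le\sum_{j\le n}\Big(\frac\rho8\|Q_jd_j\|-\frac{\varsigma_j}4\Big)+C_0\big(\sigma^{-2}+\Lambda\dim U_n\big).
\]
The left side is the minimum of $\sum\theta_j\chi_j(x,u)$ over $\theta\in[\frac12,\frac32]^n$. By the minimax theorem, a single $\theta$ satisfies the same bound on all of $\mathcal K$. On $\mathcal K$, Lemma~\ref{lem:cut}(i), $v_j\in U_j$ and \eqref{closed} give
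\[
\varphi_j\le\chi_j-\tfrac\rho2\|Q_jd_j\|+\tfrac1{16}\tau_j+\gamma_j .
\]
Multiply by $\theta_j$ and sum. The $j$-th contribution to the right side is at most $-\frac18(\varsigma_j+\rho\|Q_jd_j\|)+\frac32(\tau_j/16+\gamma_j)$. Now \eqref{scale} gives \eqref{regret}.
\end{proof}

\begin{lemma}\label{lem:stage}
Under Assumption~\ref{ass} and \eqref{norm}, for suitable $C_1,C_2,C_3$, Algorithm~\ref{alg:main} returns $\bar y$ with $\|\bar y-x^*\|\le\frac12$. It uses $O(\Lambda^6(\kappa+r\sqrt\kappa))$ resolvent evaluations and $O(\Lambda^8(r\kappa+\kappa^2/r))$ forward evaluations, where $\Lambda=O(\log(3rL))$.
\end{lemma}

\begin{proof}
Minimality of $N$ gives $N\le2C_2r\Lambda^3$ and $\Lambda=O(\log(3rL))$. There are $O(N\Lambda)$ runs, so the counts follow from Lemma~\ref{lem:slide}.

We prove by induction on $n\le N$ that
\begin{equation}\label{Theta}
\Theta_n\le C_4r\Lambda^2 ,
\end{equation}
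where the absolute constant $C_4$, found below, does not depend on $C_1,C_2,C_3$. Take $C_1^2\ge32C_0$ and then $C_2\ge\max\{32C_0C_4,\,96C_4\}$. We have $\Theta_0=0$. If \eqref{Theta} holds for $n-1$, then Lemma~\ref{lem:lewis} gives
\begin{equation}\label{small}
C_0\big(\sigma^{-2}+\Lambda\dim U_n\big)\le N/16 .
\end{equation}
Consider the cut $\sum_{j\le n}\theta_j\mathcal C_j$, with data $\varphi,\tau,\bar y,\bar g$. By \eqref{scale}, \eqref{regret} and \eqref{small}, $\varphi\le2N$ on $\mathcal K$ and $\tau\le24N$. Lemma~\ref{lem:cut}(ii) gives $\varphi(x^*,u^*)\ge0$ and $\tau\|\bar y-x^*\|^2\le2N$.

Let $t=1/\max\{1,\|\bar y-x^*\|\}$. The point $(1-t)(x^*,u^*)+t(\bar y,\bar g)$ lies in $\mathcal K$. As $\varphi$ is affine, $t\varphi(\bar y,\bar g)\le2N$. Therefore
\[
\tau\varphi(\bar y,\bar g)\le2N\max\{\tau,\sqrt{2N\tau}\}\le48N^2 .
\]
By Lemma~\ref{lem:cut}(iii) and $\theta_j\ge\frac12$, the triples $(\beta_i,x_i,g_i)$ of $\mathcal C_1+\dots+\mathcal C_n$ satisfy the two weight conditions of Lemma~\ref{lem:flat} with $S=20N$.

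Let $X$ be spanned by every $\lceil N/r\rceil$-th center among $m_1,\dots,m_n$, starting with $m_1$. Then $\dim X\le r$, and each $x_i$ is within $\sigma N/r+2\rho\le9\sigma N/r=:h$ of $X$. Apply Lemma~\ref{lem:flat} with $R_0=N$, so that $k\le10r\Lambda$. We obtain $Y$ with $\dim Y\le20r\Lambda$ and
\[
\sum_{b\in\mathcal B_{\le n}}\dist(b,Y)\le C\delta N\big(\sqrt{k\kappa}+\kappa h\big)
\le\frac CK\Big(C_1\sqrt{Nk\kappa}+C_1^2\frac{\kappa N}r\Big)\le r\Lambda .
\]
The last inequality holds if $C_3$ is large in terms of $C_1$ and $C_2$. Since $\Sigma_n\le16NR$, Lemma~\ref{lem:lewis} gives $\Theta_n\le C\Lambda\cdot21r\Lambda$. This determines $C_4$ and completes the induction.

As $\gamma_j\le1$, Lemma~\ref{lem:lewis} also gives $2\sum_{j\le N}\gamma_j\le6\Theta_N\le N/16$. Insert this and \eqref{small} into \eqref{regret} with $n=N$ at $(x^*,u^*)$. For the output $\bar y$, Lemma~\ref{lem:cut}(ii) yields
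\[
\frac12\Big(\sum_j\tau_j\Big)\|\bar y-x^*\|^2\le\frac12\sum_j\varphi_j(x^*,u^*)\le\sum_j\theta_j\varphi_j(x^*,u^*)\le\frac18\sum_j\tau_j .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\Lambda_0=\log(3rL/\nu)$. There is a deterministic method that, given $r,\nu,\ell,L$, a point $x_0$, a bound $D\ge\|x_0-x^*\|$ and $0<\varepsilon\le D/2$, returns $x$ with $\|x-x^*\|\le\varepsilon$. It uses
\[
O\Big((\kappa+r\sqrt\kappa)\,\Lambda_0^7\log\frac D\varepsilon\Big)\ \text{resolvent evaluations and}\ \
O\Big(r\kappa\,\Lambda_0^9\log\frac D\varepsilon\Big)\ \text{forward evaluations.}
\]
\end{theorem}

\begin{proof}
It suffices to halve $D$ and repeat. If $\kappa\le r^2$, then $\kappa^2/r\le r\kappa$, and Lemma~\ref{lem:stage} does this within the stated cost.

Let $\kappa>r^2$. Put $\nu'=\ell/r^2$ and $q=\nu/\nu'=r^2/\kappa$. The operator $A'=A+(\nu'-\nu)(\cdot-x_0)$ is $\nu'$-strongly monotone, and each of its resolvents costs one resolvent of $A$. Let $x'$ be the zero of $A'+B$. Strong monotonicity gives
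\[
(\nu'-\nu)\ip{x_0-x'}{x'-x^*}\ge\nu\|x'-x^*\|^2 .
\]
Hence $\|x'-x^*\|\le(1-q)D$ and $\|x_0-x'\|\le2D$. Apply Lemma~\ref{lem:stage} to $(A',B)$, for which $\ell/\nu'=r^2$, a total of $\lceil\log_2(4/q)\rceil$ times. This gives a point within $qD/2$ of $x'$, and so within $(1-q/2)D$ of $x^*$. The cost is $O(\Lambda_0^7r^2)$ resolvent and $O(\Lambda_0^9r^3)$ forward evaluations. After $\lceil2/q\rceil$ such steps the bound $D$ is halved.
\end{proof}

\subsection{Strong Convergence Without Strong Monotonicity}

\begin{theorem}\label{thm:minnorm}
Let $A$ be maximal monotone, and let {\rm(A2)} and {\rm(A3)} hold with $0<\ell\le L$. Suppose that $\Omega\neq\emptyset$ and that $r,\ell,L$ and $D\ge\|P_\Omega(0)\|$ are given. For $0<\varepsilon\le\ell D$, put $\kappa=2\ell D/\varepsilon$. One can compute $y_\varepsilon$ with $\dist(0,(A+B)(y_\varepsilon))\le\varepsilon$ using $O(\kappa+r\sqrt\kappa)$ resolvent and $O(r\kappa)$ forward evaluations, up to powers of $\log(3rLD/\varepsilon)$. Moreover, $y_\varepsilon\to P_\Omega(0)$ strongly as $\varepsilon\to0$.
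\end{theorem}

\begin{proof}
Let $\nu=\varepsilon/(2D)$, and let $x_\nu$ be the zero of $A+\nu I+B$. Then $\|x_\nu\|\le D$ by monotonicity, and $x_\nu\to P_\Omega(0)$ as $\nu\to0$ \cite[Theorem 23.44]{BC}. Theorem~\ref{thm:main} gives $x$ with $\|x-x_\nu\|\le e:=\varepsilon/(14L)$. Put $y_\varepsilon=J^{A+\nu I}_{1/L}(x-B(x)/L)$. Then $\|y_\varepsilon-x_\nu\|\le2e$. The vector
\[
L(x-y_\varepsilon)-B(x)+B(y_\varepsilon)-\nu y_\varepsilon\in(A+B)(y_\varepsilon)
\]
has norm at most $6Le+\nu D+2\nu e\le\varepsilon$.
\end{proof}

\section{Examples and Lower Bounds}\label{S:4}

A \emph{deterministic method} chooses each query, including the stepsize of a resolvent, as an arbitrary function of the earlier answers. The same holds for its output. We require only that its total number of queries has some finite bound depending on $r,\nu,\ell,L$.

\begin{theorem}\label{thm:lower}
Let $\Hs$ be infinite-dimensional, $\ell\ge\nu>0$ and $L\ge r^2\ell$. Suppose that a deterministic method, given $r,\nu,\ell,L$ and $\|x^*\|$, returns $x$ with $\|x-x^*\|\le\|x^*\|/3$ for every pair $(A,B)$ satisfying Assumption~\ref{ass}. Then
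\begin{enumerate}
\item on some such pair it makes at least $c\big(\kappa+r\sqrt\kappa/\log^3(3r\kappa)\big)$ resolvent evaluations;
\item on some such pair it makes at least $c\,r\kappa/\log^6(3r\kappa)$ forward evaluations.
\end{enumerate}
\end{theorem}

The proof occupies this section. For an orthonormal sequence $e_1,f_1,e_2,f_2,\dots$, let
\begin{equation}\label{AV}
V=\{x:\ip x{e_k-f_k}=0\text{ for all }k\},\qquad A=\nu I+N_V,\qquad J^A_\lambda=(1+\lambda\nu)^{-1}P_V .
\end{equation}
Thus (i) will hold even when the resolvent is a scaled projection onto a subspace. Call an operator $B$ built from this sequence a \emph{chain} if it has the following property for each $k$: whenever $x\perp f_k,e_{k+1},f_{k+1},\dots$, the value $B(x)$ is determined by $x$ and $e_1,f_1,\dots,f_{k-1},e_k$. In all our examples, $\|x^*\|$ does not depend on the sequence.

\begin{lemma}\label{lem:resist}
Let $B$ be a chain and let $A$ be as in \eqref{AV}. If a deterministic method always makes at most $k$ resolvent evaluations, the sequence can be chosen so that its output is orthogonal to $e_j,f_j$ for all $j\ge k+2$.
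\end{lemma}

\begin{proof}
Choose $e_1$ first. After $j-1$ resolvent evaluations, the vectors $e_1,f_1,\dots,e_j$ have been chosen. Answer forward queries as if they were orthogonal to all later vectors. When the $j$-th resolvent query is posed, choose $f_j,e_{j+1}$ orthogonal to the earlier vectors and to all queries so far. Answer it using $P_Vx=x-\frac12\sum_{i\le j}\ip x{e_i-f_i}(e_i-f_i)$. At the end, choose the remaining vectors orthogonal to the earlier ones, to all queries and to the output. All answers are then correct.
\end{proof}

\subsection{Example: A Linear Chain}

This example is of a standard type \cite{AS,ZHZ}. The operator
\[
B(x)=\ell\sum_{k\ge1}\big(\ip x{f_k}e_{k+1}-\ip x{e_{k+1}}f_k\big)-e_1
\]
is a monotone $\ell$-Lipschitz chain. With $A$ from \eqref{AV}, a point $\sum\xi_k(e_k+f_k)$ solves \eqref{VIP} if $2\nu\xi_k+\ell(\xi_{k-1}-\xi_{k+1})$ equals $1$ for $k=1$ and $0$ for $k>1$, where $\xi_0=0$. This holds for $\xi_k=-q^k/\ell$, $k\ge1$, with $q=\kappa^{-1}-\sqrt{1+\kappa^{-2}}$. Note that $e^{-1/\kappa}\le|q|<1$. By Lemma~\ref{lem:resist}, $k$ resolvents leave a relative error of at least $|q|^{k+1}$. Hence $k\ge\kappa\log3-1\ge c\kappa$.

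\subsection{Example: A Nonlinear Chain with Decaying Spectrum}\label{S:chain}

Let $N=2^n$ with $n\ge1$, and let $\mathcal S$ be the probability simplex in $\R^N$. For $p\in\mathcal S$, put
\[
u_k=\sum_{j>k}p_j,\qquad w_k=\frac{p_k+N^{-2}}{u_k+p_k+N^{-1}}\in(0,1].
\]
Since $p_k/(u_k+p_k+N^{-1})\le\log\frac{u_k+p_k+N^{-1}}{u_k+N^{-1}}$, telescoping gives
\begin{equation}\label{w}
\sum_kw_k\le\log(1+N)+1\le3n .
\end{equation}
Let $T_{kj}$ be the number of $l\in\{0,\dots,n-1\}$ with $\lceil j/2^l\rceil\le\lceil k/2^l\rceil$. Define $F\colon\mathcal S\to\R^N$ by
\[
F_k(p)=\Big(u_k+\frac1N\Big)\log(1+N^2p_k)+\frac{2nk}N+14n^4(Tp)_k .
\]

\begin{lemma}\label{lem:F}
For $p\in\mathcal S$ the following hold.
\begin{enumerate}
\item $0\le F_k(p)\le20n^5$ for all $k$.
\item If $p_j=0$ for all $j>k$, then $F_j(p)\ge F_k(p)$ for all $j>k$.
\item $\ip{F'(p)z}z\ge\frac12\sum_kz_k^2/w_k$ for all $z\in\R^N$.
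\end{enumerate}
\end{lemma}

\begin{proof}
We have $\log(1+N^2p_k)\le2n$, and $T_{kj}\in[0,n]$ is nondecreasing in $k$. This gives (i) and (ii).

For (iii), let $a=\sum z_k^2/w_k$ and $b=\sum_{\mathcal I}(\sum_{j\in\mathcal I}z_j)^2$, where $\mathcal I$ runs over the dyadic intervals of lengths $1,2,\dots,2^{n-1}$. Applying $\sum_{i\le j}t_it_j\ge\frac12\sum t_j^2$ to the interval sums of each length gives $\ip{Tz}z\ge b/2$. Each tail $\{k+1,\dots,N\}$ is a disjoint union of at most $n$ such intervals, so $|\sum_{j>k}z_j|\le\sqrt{nb}$. Also $\sum z_k^2\le b$, and $\sum|z_k|\le\sqrt{3na}$ by \eqref{w}. Therefore
\begin{align*}
\ip{F'(p)z}z&=\sum_k\frac{u_k+N^{-1}}{p_k+N^{-2}}z_k^2+\sum_kz_k\log(1+N^2p_k)\sum_{j>k}z_j+14n^4\ip{Tz}z\\
&\ge(a-b)-2\sqrt3\,n^2\sqrt{ab}+7n^4b\ \ge\ a/2 .\qedhere
\end{align*}
\end{proof}

By (iii), $F$ is $\frac12$-strongly monotone. So for $t\in\R^N$ the inclusion $t\in F(p)+N_{\mathcal S}(p)$ has a unique solution $p(t)$, and $t\mapsto p(t)$ is monotone and $2$-Lipschitz. The solution is characterized by the condition that $F_j(p)-t_j$ is minimal at every $j$ in the support of $p$. Moreover,
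\begin{equation}\label{support}
t_k=t_{k+1}=\dots=t_N\quad\Longrightarrow\quad p_j(t)=0\ \text{ for all }j>k .
\end{equation}
Indeed, by (ii), the solution of the inclusion restricted to the face $\{p:p_j=0\text{ for }j>k\}$ satisfies the full characterization.

Define two linear maps $\Hs\to\R^N$ and two monotone operators by
\[
(Z_1x)_k=\ip x{e_k},\qquad(Z_2x)_k=\Big\langle x,\ e_1+\sum_{1<i\le k}(e_i-f_{i-1})\Big\rangle,
\]
\[
B_1(x)=\nu\theta\,Z_1^*p(Z_1x),\qquad B_2(x)=2\nu\theta\,Z_2^*p(Z_2x),\qquad\theta=40n^5N .
\]

\begin{lemma}\label{lem:spec}
For all $j\ge1$, we have $s_j(B_1)\le C\nu n^6N/j$ and $s_j(B_2)\le C\nu n^6N^2/j^2$.
\end{lemma}

\begin{proof}
Let $Z\in\{Z_1,Z_2\}$, and let $E$ be finite-dimensional. Consider a point where $E\ni z\mapsto p(Z(x+z))$ has a derivative $Y$; almost every point is of this kind. Let $D=\operatorname{diag}(\sqrt{w_k})$, evaluated at the corresponding $p$. Differentiate
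\[
\ip{t-t'}{p(t)-p(t')}\ge\ip{F(p(t))-F(p(t'))}{p(t)-p(t')}
\]
and use Lemma~\ref{lem:F}(iii). This gives $\ip{Zz}{Yz}\ge\frac12\|D^{-1}Yz\|^2$, so $\|D^{-1}Yz\|\le2\|DZz\|$ for $z\in E$. Since $P_EZ^*Y=P_E(DZ)^*D^{-1}Y$, we obtain
\[
s_{2j-1}(P_EZ^*Y)\le2\,s_j(DZ)^2 .
\]
By \eqref{w}, $s_j(DZ_1)^2\le3n/j$. This proves the first bound.

For the second, write $(Z_2z)_k=\xi_1+\dots+\xi_k$, where $\|\xi\|^2\le2\|z\|^2$. Then $s_1(DZ_2)^2\le6nN$. Given $j\ge1$, mark each index $k$ at which $\lfloor jk/N\rfloor$ or $\lfloor j(w_1+\dots+w_k)/(3n)\rfloor$ increases. At most $2j$ indices are marked. Each run of unmarked indices has length at most $N/j$ and total weight at most $3n/j$. If $Z_2z$ vanishes at the marked indices, the Cauchy--Schwarz inequality on each run gives $\|DZ_2z\|^2\le6nN\|z\|^2/j^2$. Hence $s_{2j+1}(DZ_2)^2\le6nN/j^2$, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
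Let $p^*$ solve $0\in\theta p+F(p)+N_{\mathcal S}(p)$, so that $p^*=p(-\theta p^*)$. By Lemma~\ref{lem:F}(i), $\max p_k^*-\min p_k^*\le20n^5/\theta=1/(2N)$. Hence $\max p_k^*\le2\min p_k^*$, and
\begin{equation}\label{tail}
\sum_{k>N/2}(p_k^*)^2\ge\tfrac15\|p^*\|^2 .
\end{equation}

(i) The linear chain gives the bound $c\kappa$. For the other term, take the largest $N=2^n\ge2$ with $Cn^6N^2\le r^2\kappa$, where $C$ is the constant of Lemma~\ref{lem:spec}. If there is none, then $r\sqrt\kappa$ is bounded and the linear chain suffices. Otherwise $N\ge cr\sqrt\kappa/\log^3(3r\kappa)$, $s_r(B_2)\le\ell$ and $s_1(B_2)\le r^2\ell\le L$.

By \eqref{support}, $B_2$ is a chain. Take $A$ from \eqref{AV}. We have $P_VZ_2^*p=\frac12\sum p_k(e_k+f_k)$ and $Z_2=Z_1$ on $V$. So the solution is $x^*=-\theta\sum p_k^*(e_k+f_k)$. With fewer than $N/2$ resolvents, Lemma~\ref{lem:resist} and \eqref{tail} leave a relative error of at least $1/\sqrt5>1/3$.

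(ii) At least one forward evaluation is necessary, as the constant operators $B=\pm e_1$ show. Take the largest $N=2^n\ge2$ with $Cn^6N\le r\kappa$; if there is none, we are done. Then $N\ge cr\kappa/\log^6(3r\kappa)$, and the pair $(\nu I,B_1)$ satisfies Assumption~\ref{ass}. Its solution is $x^*=-\theta\sum p_k^*e_k$, and its resolvents give no information.

At the $k$-th forward query, choose $e_k$ orthogonal to the earlier vectors and to all queries so far. By \eqref{support}, the answer involves only $e_1,\dots,e_k$. Choose the remaining vectors orthogonal also to the output. With at most $N/2$ forward evaluations, \eqref{tail} again leaves a relative error above $1/3$.
\end{proof}

\begin{remark}
The two operations also separate without a spectral gap. Suppose that (A1) and (A2) hold and $s_j(B)\le L/j$ for all $j$. In infinite dimensions, the argument for $B_1$ shows that deterministic methods still need $L/\nu$ forward evaluations, up to logarithms. Yet Theorem~\ref{thm:main}, with $r=\lceil(L/\nu)^{1/3}\rceil$ and $\ell=\max\{\nu,L/r\}$, halves the error bound with $\widetilde O(L/\nu)$ forward evaluations and only $\widetilde O((L/\nu)^{2/3})$ resolvents.
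\end{remark}

\section{Conclusion}\label{S:5}

We considered variational inclusions in which $A$ is strongly monotone and $B$ has fewer than $r$ stiff directions at each point. In infinite dimensions and for $L\ge r^2\ell$, the deterministic complexity of reducing the error by a constant factor is $\kappa+r\sqrt\kappa$ resolvents and $r\kappa$ forward evaluations, up to logarithmic factors. One method attains both counts.

These are statements about operator evaluations. The method computes exact barycenters in dimension $\widetilde O(r)$, and we make no claim about its running time. It needs the spectral bound on the whole space, and it may evaluate $B$ outside the domain of $A$. We have not determined the sharp logarithmic factors, the resolvent complexity for $L<r^2\ell$, or its value when $B$ is a gradient.

\end{document}
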